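# WHEN EVERY MISTAKE IS REFUNDED: A TWO-STEP PROOF OF THE HANDOFF-REGRET DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A team that is paid back for each mistake as it makes it earns exactly the solo optimum, however it plays. Its loss is therefore the total refund. We use this to give a simpler proof of the three-term decomposition of Anonymous (2026, Theorem 5), which divides the loss of an agent and a weaker partner into own error, missing information and misused information. The proof has two steps: add up the refunds over time, and sort them by who acted and what the partner saw. It assumes only Bellman's equation and uses no lemma. The first step is a classical identity, proved here in place. The second replaces the original cell-by-cell argument with one regrouping of a finite sum. The theorem is obtained at full strength, and the same two steps cover arbitrary schedules, noisy observations and partners with memory.

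> *"For every thing you have missed, you have gained something else."* (see Appendix C)
> — Ralph Waldo Emerson, "Compensation" (1841)

$$
\mathbb{E}_{\mu_0}\big[V_1^*-V_p^\pi\big]
\;\overset{\text{refund}}{=}\;
\sum_{t\ge0}\gamma^t\,\mathbb{E}\,\ell_{s_t}(a_t)
\;\overset{\text{sort}}{=}\;
\frac{1}{1-\gamma}\Big[p\,\mathbb{E}_d\,g_\pi+\sum_z\big\langle\pi_{\mathrm w}(\cdot\mid z),L(z)\big\rangle\Big]
$$

Figure 1: **The proof in one line.** Team loss is the discounted sum of the solo losses $\ell$ of the actions played. The agent's actions give its own error, and the partner's actions in cell $z$ give the pairing of its rule with the handed-over loss $L(z)$. Writing each pairing as $\min_a L(z)(a)$ plus the remainder gives the three terms of Theorem 2.

## 1 INTRODUCTION

An engine and a novice take turns at one side of a board, and together they score less than the engine would alone. Some of the shortfall comes from the engine's own choices. Some arises because the novice cannot tell two positions apart, and some because the novice chooses badly given what it does see. The main theorem of Anonymous (2026), which we call the *source paper*, gives each of these an exact size and shows that they add up to the whole loss.

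The proof given there goes through action values. It quotes the performance difference lemma, applies it to a solo-optimal policy, and obtains a two-term identity in three steps. Six further steps condition on each observation cell, insert the best single action for the cell, check signs by Jensen's inequality, and translate the result from action values into losses. Yet every term on the right side of the theorem is built from losses. Can the proof stay with losses throughout?

It can. Pay each action its loss as an extra reward. All actions then tie in Bellman's equation, so it no longer matters who acts, and the team's rewards and refunds together are worth the solo optimum. The partner uses one rule on a whole cell, so its refunds there add up to that rule paired with the cell's summed loss. This is already the theorem, because the two minima in the statement cancel.

**Contributions.** **(1) A two-step proof.** Both forms of the decomposition are proved from Bellman's equation (Theorem 2), and the signs and interpretations of the terms follow by inspection (Corollary 3). **(2) An account of what is saved.** The theorem implies the performance difference lemma (Proposition 4), so some argument about time has to remain. Section 4 lists what can be removed, relative both to the source paper and to the shortest proof we can assemble from earlier work. **(3) A wider scope.** The same steps apply when the agent, the schedule and the partner's observations depend on history (Proposition 5).

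## 2 RELATED WORK

**Handoff regret.** The theorem, the handed-over loss and the names of the three terms are due to Anonymous (2026), whose notation we keep. Its Appendix B contains the only earlier proof of the theorem that we know. What we add is a shorter derivation. The paper's decoding bounds and experiments are separate results that we do not revisit.

**Regret as a sum of losses.** The performance difference lemma (Kakade & Langford, 2002) has its roots in Howard (1960). It can be proved by telescoping along a trajectory (e.g. Liu et al., 2025, Lemma 2.1), from the flow equation of the occupancy measure (Cheng et al., 2019, Lemma 2; Moulin et al., 2025, Lemma 1), or by subtracting two evaluation equations (Lascu et al., 2025, Lemma 2.3). Our first step is its special case in which the benchmark is the optimum, and we do not claim it as new. In stochastic control the solo loss is called the discrepancy function (Hernández-Lerma & Muñoz de Ozak, 1992), and its negative is the reward shaped by the optimal value (Ng et al., 1999). Deshmukh et al. (2026, Lemma 2) prove this special case directly for token generation. The picture of a refund comes from the *compensated coupling* of Vera & Banerjee (2019, Lemma 1), in which a clairvoyant benchmark is paid to follow an online policy.

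**Information and decision losses.** That the expected value of perfect information equals the least expected opportunity loss is classical (Raiffa & Schlaifer, 1961; see also Howard, 1966). Our second step uses the opportunity-loss form alone. Hüyük et al. (2024) divide the regret of a single agent into recognition and decision parts. They re-optimise the decision rule, which changes the states visited, whereas the identity here holds the team's occupancy fixed.

## 3 TEAM LOSS AND HOW TO REFUND IT

### 3.1 Shared control and solo losses

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be an MDP with finite state and action sets, rewards in $[0,R]$ and $\gamma\in(0,1)$, as in the source paper. The solo optimum $V_1^*$ is the unique solution of Bellman's equation (Puterman, 1994, Section 6.2),

$$
V_1^*(s)=\max_a q(s,a),\qquad q(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot\mid s,a)}V_1^*(s'). \tag{1}
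$$

We use no other outside fact.

The team starts at $s_0\sim\mu_0$. At each time $t$ an independent coin gives control to the agent with probability $p\in(0,1)$, and the agent then draws $a_t$ from $\pi(\cdot\mid s_t)$. Otherwise the partner draws $a_t$ from $\pi_{\mathrm w}(\cdot\mid s_t)$. The team's value and occupancy are

$$
V_p^\pi(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad
d(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s).
$$

The *solo loss* of an action is $\ell_s(a)=\max_b q(s,b)-q(s,a)\ge0$. Its average under the agent's policy is the shortfall $g_\pi(s)=\langle\pi(\cdot\mid s),\ell_s\rangle$, and its average under the partner's policy is the handoff regret $\rho(s)=\langle\pi_{\mathrm w}(\cdot\mid s),\ell_s\rangle$. Appendix A proves the statements of this section.

**Definition 1 (Cells and their losses; Anonymous, 2026).** Call $\varphi:\mathcal S\to\mathcal Z$ an *information partition* for $\pi_{\mathrm w}$ if the partner uses a single rule $\pi_{\mathrm w}(\cdot\mid z)$ at all states of each cell $\varphi^{-1}(z)$. The *handed-over loss* of the cell is the vector

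$$
L(z)=(1-p)\sum_{s\in\varphi^{-1}(z)}d(s)\,\ell_s. \tag{2}
$$

For a distribution $\nu$ on the cell, put $\bar\ell_\nu=\mathbb E_{s\sim\nu}\ell_s$ and

$$
I(z,\nu)=\min_a\bar\ell_\nu(a),\qquad
\chi(z,\nu)=\langle\pi_{\mathrm w}(\cdot\mid z),\bar\ell_\nu\rangle-\min_a\bar\ell_\nu(a).
$$

Finally, let $d_{\mathcal Z}(z)=d(\varphi^{-1}(z))$ and $\nu_z=d(\cdot\mid z)$. A cell with $d_{\mathcal Z}(z)=0$ has $L(z)=0$ and is omitted from sums that involve $\nu_z$.

### 3.2 The refunded task

**Theorem 2 (Three-term decomposition; Anonymous, 2026, Theorem 5).** For any agent policy $\pi$ and any information partition $\varphi$ for $\pi_{\mathrm w}$,

$$
\mathbb E_{\mu_0}\big[V_1^*-V_p^\pi\big]=\frac1{1-\gamma}\Big[
\underbrace{p\,\mathbb E_d\,g_\pi}_{\text{own error}}
+\underbrace{\sum_z\min_aL(z)(a)}_{\text{missing information}}
+\underbrace{\sum_z\big(\langle\pi_{\mathrm w}(\cdot\mid z),L(z)\rangle-\min_aL(z)(a)\big)}_{\text{misused information}}\Big]. \tag{3}
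$$

With the factor $\frac1{1-\gamma}$ included, the second and third terms are

$$
\frac{1-p}{1-\gamma}\sum_z d_{\mathcal Z}(z)\,I(z,\nu_z)
\qquad\text{and}\qquad
\frac{1-p}{1-\gamma}\sum_z d_{\mathcal Z}(z)\,\chi(z,\nu_z). \tag{4}
$$

In the original task, only an optimal action attains the maximum in (1). Once $\ell_s(a)$ is added to the reward, every action attains it. The equation can then be followed along the team's own trajectory, with no second policy to compare against. The properties that the source paper attaches to the theorem can be read from the vectors $L(z)$.

**Corollary 3 (Reading the terms).** (i) All three terms of (3) are non-negative. (ii) With $L$ fixed, the second term is the least value of $\sum_z\langle\kappa(\cdot\mid z),L(z)\rangle$ over all rules $\kappa$ on the cells. The third vanishes exactly when each $\pi_{\mathrm w}(\cdot\mid z)$ is supported on the minimisers of $L(z)$. (iii) For every distribution $\nu$ on a cell $z$,

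$$
I(z,\nu)=\mathbb E_\nu\max_a q(s,a)-\max_a\mathbb E_\nu\,q(s,a),\qquad
I(z,\nu)+\chi(z,\nu)=\mathbb E_\nu\,\rho .
$$

The aliasing task of the source paper illustrates the count. At the root one chooses between a safe state that pays $1-\delta$ and a uniformly random one of $m$ states that the partner confuses, each of which pays 1 for a different action and 0 otherwise. The safe choice is refunded $\gamma\delta$, and a wrong guess one step later is refunded 1. By switching to the safe choice, the agent adds $p\gamma\delta$ to the expected discounted refund and removes $p\gamma(1-p)(1-\frac1m)$ from it. The net saving $p\gamma[(1-p)(1-\frac1m)-\delta]$ is the team gain in that paper's Theorem 8.

### 3.3 What any proof has to contain

Only the first step of our proof involves time. One might hope to drop it too, but the theorem contains the general identity of which that step is a special case.

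**Proposition 4 (The theorem implies performance difference).** Theorem 2, applied to one modified reward, yields the following. For every stationary policy $\sigma$, with value $V^\sigma$ and occupancy $d^\sigma$, and every $f:\mathcal S\to\mathbb R$,

$$
\mathbb E_{\mu_0}\big[V^\sigma-f\big]=\frac1{1-\gamma}\,\mathbb E_{s\sim d^\sigma,\,a\sim\sigma(\cdot\mid s)}\Big[r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot\mid s,a)}f(s')-f(s)\Big].
$$

When $f$ is the value of another policy, this is the performance difference lemma. The proposition is not a formal lower bound on proof length. It shows that a proof which quotes that lemma has quoted the substance of the theorem, which is why we prove the first step in place.

## 4 COMPARISON: WHICH STEPS DISAPPEAR

**Baselines.** We compare with two arguments. The first is the source paper's proof, consisting of its Lemmas 14 and 17, Proposition 3 and Theorem 5. The second is the shortest we can assemble from earlier work. It replaces the quoted lemma by a direct telescoping argument and keeps the source paper's treatment of the cells, the only one we know. Using the flow equation or the team's evaluation equation in place of telescoping would add one more equation to establish.

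| Ingredient | Source paper | Assembled | This paper |
|---|---|---|---|
| Bellman's equation (1) | yes | yes | yes |
| Summation over time | in a quoted lemma | once | once |
| A solo-optimal policy as comparator | yes | no | no |
| Conditioning on cells to reach (3) | yes | yes | no |
| Splitting each cell in action values | yes | yes | no |
| Translating that split back into losses | yes | yes | no |
| Jensen's inequality for the signs | yes | yes | no |

Table 1: What each proof of the decomposition and its signs uses. Our proof needs nothing that either baseline avoids.

**Result.** The source proof has nine labelled steps, a quoted lemma and an auxiliary lemma. Ours has two steps and no lemma. Against the assembled proof, the summation over time is the same, and the saving lies in what follows it. Both baselines derive the conditional form (4) in action values and then recover (3). We reverse the order. Since the minima cancel, (3) is a linear identity in $\ell$ and takes one regrouping. Form (4) is then a rescaling, and the information term is non-negative because its summands are.

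## 5 CONCLUSION

The three-term decomposition rests on two facts: a team's loss is the discounted sum of the losses of its actions, and a rule that is constant on a cell can be taken outside the sum over that cell. The minima play no part in proving the identity. They mark how much of the partner's share any rule on the same cells would have to pay. Neither fact needs the control coin or a stationary agent, so the decomposition holds for the more general teams of Appendix B.

## A DEFERRED PROOFS

**Proof of Theorem 2.** *Step 1: refund.* By (1) and the definition of $\ell$, every state $s$ and *every* action $a$ satisfy

$$
V_1^*(s)=r(s,a)+\ell_s(a)+\gamma\,\mathbb E_{s'\sim P(\cdot\mid s,a)}V_1^*(s').
$$

Applying this in turn at $(s_0,a_0),\dots,(s_{n-1},a_{n-1})$ and taking expectations gives

$$
\mathbb E_{\mu_0}V_1^*=\sum_{t<n}\gamma^t\,\mathbb E\,r(s_t,a_t)+\sum_{t<n}\gamma^t\,\mathbb E\,\ell_{s_t}(a_t)+\gamma^n\,\mathbb E\,V_1^*(s_n).
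$$

All the functions are bounded, so as $n\to\infty$ the first sum tends to $\mathbb E_{\mu_0}V_p^\pi$ and the last term tends to 0. The left side of (3) is therefore $\sum_{t\ge0}\gamma^t\,\mathbb E\,\ell_{s_t}(a_t)$.

*Step 2: sort.* Given $s_t=s$, the action has law $p\,\pi(\cdot\mid s)+(1-p)\,\pi_{\mathrm w}(\cdot\mid\varphi(s))$. By the definition of $d$, and then by (2),

$$
\begin{aligned}
(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\,\ell_{s_t}(a_t)
&=\sum_s d(s)\Big[p\,g_\pi(s)+(1-p)\big\langle\pi_{\mathrm w}(\cdot\mid\varphi(s)),\ell_s\big\rangle\Big]\\
&=p\,\mathbb E_d\,g_\pi+\sum_z\big\langle\pi_{\mathrm w}(\cdot\mid z),L(z)\big\rangle .
\end{aligned}
$$

This is the bracket in (3), whose two minima cancel. Form (4) follows because $L(z)=(1-p)\,d_{\mathcal Z}(z)\,\bar\ell_{\nu_z}$, and a non-negative factor passes through both a minimum and a pairing. □

**Proof of Corollary 3.** Since $\ell\ge0$, the first two terms are non-negative. An average of the coordinates of $L(z)$ is at least the smallest coordinate, with equality exactly when all the weight is on minimisers. This gives the sign of the third term and part (ii). For (iii), minimise $\bar\ell_\nu(a)=\mathbb E_\nu\max_bq(s,b)-\mathbb E_\nu\,q(s,a)$ over $a$, and note that $I+\chi=\langle\pi_{\mathrm w}(\cdot\mid z),\bar\ell_\nu\rangle=\mathbb E_\nu\,\rho$. □

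**Proof of Proposition 4.** Take $\pi=\pi_{\mathrm w}=\sigma$ and let every state be its own cell. The team then follows $\sigma$, and $d=d^\sigma$ whatever the reward. For a function $u$ on $\mathcal S\times\mathcal A$, put

$$
J(u)=\frac1{1-\gamma}\,\mathbb E_{s\sim d^\sigma,\,a\sim\sigma(\cdot\mid s)}u(s,a).
$$

By the definition of $d^\sigma$, this is the value of $\sigma$ from $\mu_0$ under reward $u$.

*Step 1: a task without mistakes.* Let $h(s,a)=f(s)-\gamma\,\mathbb E_{s'\sim P(\cdot\mid s,a)}f(s')$, and choose a constant $c$ with $h+c\ge0$. Under the reward $h+c$, the function $f+\frac c{1-\gamma}$ solves (1) with all actions tied. It is therefore the solo optimum, and all solo losses are zero.

*Step 2: apply the theorem.* For this reward the right side of (3) vanishes, so $\mathbb E_{\mu_0}f+\frac c{1-\gamma}=J(h+c)$. Hence $\mathbb E_{\mu_0}f=J(h)$. Subtracting this from $\mathbb E_{\mu_0}V^\sigma=J(r)$ gives the claim. □

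## B EXTENSIONS OF THE ARGUMENT

**General teams.** Consider any process with $s_0\sim\mu_0$ in which $s_{t+1}$ has law $P(\cdot\mid s_t,a_t)$ given the past and the current action. Let $c_t\in\{0,1\}$ indicate that the agent acts at time $t$, and let $z_t$ be the partner's observation, with values in a countable set. The variables $c_t$ and $z_t$ and the agent's actions may be random and may depend on the whole history.

**Proposition 5 (Any agent, schedule and observation).** Suppose that for all $t$, $z$ and $s$, the law of $a_t$ given $c_t=0$, $z_t=z$ and $s_t=s$ is $\pi_{\mathrm w}(\cdot\mid z)$. Define

$$
G=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\big[c_t\,\ell_{s_t}(a_t)\big],\qquad
L(z)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\big[\mathbf 1\{c_t=0,\,z_t=z\}\,\ell_{s_t}\big].
$$

Then (3) holds with this $L$, with $G$ in place of $p\,\mathbb E_d\,g_\pi$, and with the team's expected discounted reward in place of $\mathbb E_{\mu_0}V_p^\pi$.

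*Proof. Step 1: refund.* Step 1 of the proof of Theorem 2 made no assumption about how actions are chosen. The team's loss is again $\sum_t\gamma^t\,\mathbb E\,\ell_{s_t}(a_t)$.

*Step 2: sort.* Conditioning on $(c_t,z_t,s_t)$ gives

$$
\mathbb E\,\ell_{s_t}(a_t)=\mathbb E\big[c_t\,\ell_{s_t}(a_t)\big]+\sum_z\Big\langle\pi_{\mathrm w}(\cdot\mid z),\,\mathbb E\big[\mathbf 1\{c_t=0,\,z_t=z\}\,\ell_{s_t}\big]\Big\rangle .
$$

Multiply by $(1-\gamma)\gamma^t$ and sum over $t$. All terms are non-negative, so the sums may be exchanged, and the result is $G+\sum_z\langle\pi_{\mathrm w}(\cdot\mid z),L(z)\rangle$. The sum of minima in (3) is at most $\max_{s,a}\ell_s(a)$, so it is finite and cancels as before. □

Strict alternation and state-dependent control, treated in Appendix C of the source paper, are special cases. A noisy signal of the state is another. Taking $z_t$ to be the partner's whole private history covers a partner that learns during play.

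## C ON THE EPIGRAPH

Emerson (1841) holds that every loss is balanced by a gain somewhere else. In the refunded task this is true by construction, since whatever value an action gives up comes back at once as reward. The decomposition records how much had to be paid back, and on whose account.
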